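\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calC}{\mathcal{C}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Prob}{Prob}

\title{Generalization analysis by thresholding for deep metric and similarity learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou, Wang and Zhou obtained an explicit excess risk rate for metric and similarity learning with the hinge loss and structured deep ReLU networks. Their proof imports an oracle inequality for U-processes, entropy and pseudo-dimension bounds, and two approximation theorems. We give a short proof that imports none of these. The hinge loss is affine on $[-1,1]$, and a function with values in this interval is the average of its thresholded versions. It therefore suffices to treat binary classifiers, for which a single symmetrization gives the fast rate. The approximating network is built from an exact piecewise linear partition of unity. The only non-elementary result we quote is Warren's bound on the sign patterns of polynomials. The theorem is recovered in full, with the factor $\log^2(4/\delta)\log^4 n$ reduced to $\log^2 n+\log(1/\delta)$.
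\end{abstract}

\section{Introduction}

In metric and similarity learning, one seeks a function $d(x,x')$ that is negative when two inputs share a label and positive when they do not. Let $\X=[0,1]^p$ and $\Y=\{y_1,\dots,y_m\}$. The sample $S=\{Z_i=(X_i,Y_i)\}_{i=1}^n$, $n\ge2$, consists of independent draws from a distribution $\rho$ on $\Z=\X\times\Y$. Put $\tau(y,y')=1$ for $y=y'$ and $\tau(y,y')=-1$ for $y\ne y'$. With $(X,Y)$ and $(X',Y')$ independent of law $\rho$, the generalization error and the empirical error for the hinge loss are
\[
\E(d)=\bE\big(1+\tau(Y,Y')d(X,X')\big)_+,\qquad
\E_S(d)=\frac1{n(n-1)}\sum_{i\ne j}\big(1+\tau(Y_i,Y_j)d(X_i,X_j)\big)_+ .
\]
The true metric $d_\rho$ minimizes $\E$ among measurable functions, and $\hat d_z$ denotes any minimizer of $\E_S$ in a hypothesis space $\calH$. We study the excess generalization error $R(\hat d_z)$, where $R(d)=\E(d)-\E(d_\rho)$.

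Early work such as \cite{cao} bounded the estimation error for Mahalanobis and bilinear models. Zhou, Wang and Zhou \cite{ZWZ} also controlled the approximation error, using structured ReLU networks of depth $L$ with $O(e^L)$ weights and units. For smoothness $r$ and noise exponent $\theta$, their main result \cite[Theorem 4]{ZWZ} states that, with probability at least $1-\delta$,
\begin{equation}\label{eq:old1}
R(\hat d_z)\le C\log^2(4/\delta)\bigg\{\Big(\frac{L^2e^L\log n}{n}\Big)^{\frac{\theta+1}{\theta+2}}+\Big(\frac{L}{e^L}\Big)^{\frac{(\theta+1)r}{p}}\bigg\},
\end{equation}
and that, for $L=\big\lceil\frac{p}{p+(\theta+2)r}\log\frac n{\log n}\big\rceil$,
\begin{equation}\label{eq:old2}
R(\hat d_z)\le C\log^2(4/\delta)\log^4(n)\,n^{-\gamma},\qquad \gamma:=\frac{(\theta+1)r}{p+(\theta+2)r}.
\end{equation}

Most of the work behind these bounds lies in the results that \cite{ZWZ} quotes. The main one is the oracle inequality of \cite{fine}. As in \cite{ranking}, its proof splits the U-process into an empirical process and a degenerate U-process and estimates each separately. To apply it, \cite{ZWZ} passes from covering numbers to the pseudo-dimension, which is bounded in \cite{BHLM} by means of Warren's theorem \cite{warren}. The approximation of smooth functions and of products is taken from \cite{yar17}.

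This paper proves \eqref{eq:old1} and \eqref{eq:old2} directly from Warren's theorem. It contributes the following.
\begin{itemize}
\item We write the oracle inequality in a form that is affine in $d$, so that it only has to be checked for the classifiers $\sgn(d-s)$. For these it follows from a random swap and the inequality $e^{-u}+e^{u-5u^2}\le2$ for $|u|\le1/5$. No Hoeffding decomposition, covering number, chaining, localization or concentration theorem is needed.
\item We give a short construction of sub-networks with constant depth, size $O(N^p)$ and uniform error $O(N^{-r})$. It uses only a bounded number of approximate products.
\item The resulting bound (Theorem~\ref{thm:excess}) has the same assumptions and network complexity as in \cite{ZWZ}, and smaller logarithmic factors.
\end{itemize}

The individual devices have precedents, and the simplification comes from combining them. Lecu\'e \cite{lecue} used the linearity of the hinge loss on convex hulls of classifiers to study aggregation. Averaging a U-statistic over permutations is due to Hoeffding \cite{hoeffding}, and was used for $n^{-1/2}$ rates in \cite{cao,ranking}. Our symmetrization is a variant of the ghost-sample argument for fast rates of Gr\"unwald, Steinke and Zakynthinou \cite{GSZ}. The sources of the network constructions and of the counting argument are named where we use them.

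Section~\ref{sec:main} contains the whole proof, and Section~\ref{sec:conclusion} concludes.

\section{Generalization analysis by thresholding}\label{sec:main}

We set $\sgn(t)=1$ for $t>0$ and $\sgn(t)=-1$ for $t\le0$. Write $p_i(x)=\Prob\{Y=y_i\mid X=x\}$ and
\[
\eta(x,x')=\Prob\{Y=Y'\mid X=x,X'=x'\}=\sum_{i=1}^mp_i(x)p_i(x'),\qquad g=1-2\eta .
\]
The two assumptions are those of \cite{ZWZ}. Sobolev functions are identified with their continuous representatives.

\begin{assumption}\label{as:smooth}
For some $r\in\N$, each $p_i$ lies in the unit ball of $W^{r,\infty}([0,1]^p)$, that is, $\|D^\alpha p_i\|_\infty\le1$ for $|\alpha|\le r$.
\end{assumption}

\begin{assumption}[Tsybakov's noise condition]\label{as:noise}
For some $\theta,C_\theta>0$ and all $t>0$, we have $\Prob\{|\eta(X,X')-1/2|\le t\}\le C_\theta t^\theta$.
\end{assumption}

The letter $C$ denotes a constant that depends only on $p,r,m,\theta,C_\theta$ and may change between occurrences. The constants $C_p$ and $C_{p,r}$ depend only on their subscripts.

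\subsection{The true metric and the excess error}

Clipping $d$ to $[-1,1]$ does not increase the hinge loss. For $|d|\le1$ the loss equals $1+\tau d$, so \emph{both $\E$ and $\E_S$ are affine on the set of such $d$}. Since $\bE[\tau\mid X,X']=-g$, we have $\E(d)=1-\bE[gd]$ on this set. Hence, as in \cite{ZWZ}, we may take $d_\rho=\sgn(g)$, and
\begin{equation}\label{eq:excess}
R(d)=\bE\big[|g|\,|d-d_\rho|\big]\le2\qquad\text{for }|d|\le1 .
\end{equation}
Assumption~\ref{as:noise} gives $\Prob\{|g|\le t\}\le C_\theta t^\theta$. Splitting according to whether $|g|>t$ yields
\begin{equation}\label{eq:margin}
\bE|d-d_\rho|\le R(d)/t+2C_\theta t^\theta\qquad\text{for }|d|\le1,\ t>0 .
\end{equation}

\subsection{Construction of the structured networks}

A \emph{network} is a sequence of layers of units. Each unit evaluates an affine function of the preceding layer, and then applies either $\sigma(t)=\max\{t,0\}$ (a ReLU unit) or the identity (a linear unit). The \emph{depth} is the number of layers. The \emph{size} is the number of units plus the number of nonzero weights and biases.

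Linear units serve to form sums and to carry values forward. A hidden linear unit with value $t$ can be replaced by the two ReLU units $\sigma(t)$ and $\sigma(-t)$. Doing so everywhere preserves the depth and at most quadruples the size, so we use linear units freely.

The first lemma is the sawtooth construction of \cite{yar17}, with more teeth per layer in order to save depth, as in \cite{lu,PV}.

\begin{lemma}\label{lem:product}
For integers $b\ge2$ and $k\ge1$, there is a network $\phi_{b,k}$ of depth $2k+2$ and size $O(bk)$ such that $|\phi_{b,k}(u,v)-uv|\le4b^{-2k}$ on $[-2,2]^2$. It is symmetric and vanishes when $uv=0$.
\end{lemma}

\begin{proof}
Let $q(t)=t(1-t)$. Let $I$ and $\zeta$ be the continuous piecewise linear functions with knots $j/b$, $0\le j\le b$, that are constant on either side of $[0,1]$ and satisfy $I(j/b)=q(j/b)$ and $\zeta(j/b)=j\bmod2$. Both are linear combinations of the functions $\sigma(t-j/b)$. Between two consecutive knots,
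\[
q(t)-I(t)=\Big(t-\frac jb\Big)\Big(\frac{j+1}b-t\Big)=b^{-2}q(\zeta(t)).
\]
Iterating this identity shows that $Q=\sum_{i=0}^{k-1}b^{-2i}\,I\circ\zeta^{\circ i}$ satisfies $0\le q-Q\le b^{-2k}/4$ on $[0,1]$. Each step $(t,w)\mapsto(\zeta(t),w+b^{-2i}I(t))$ in the computation of $Q$ takes two layers and size $O(b)$. Define
\[
\phi_{b,k}(u,v)=16\,Q\Big(\frac12+\frac{u-v}8\Big)-16\,Q\Big(\frac12+\frac{u+v}8\Big).
\]
With $q$ in place of $Q$, the right side equals $uv$. This gives the error bound. Finally, $I(1-t)=I(t)$ and $\zeta(1-t)\in\{\zeta(t),1-\zeta(t)\}$. Thus $Q(1-t)=Q(t)$, which gives the last assertion.
\end{proof}

For smooth functions we use the hat functions of \cite{yar18}. Following an observation in \cite{YZ}, we first select the Taylor coefficients and then evaluate a single polynomial.

\begin{lemma}\label{lem:smooth}
Let $f\ge0$ lie in the unit ball of $W^{r,\infty}([0,1]^p)$, and let $N\in\N$. There is a network $h$ of ReLU units, whose depth $D_{p,r}$ depends only on $p$ and $r$ and whose size is at most $C_{p,r}N^p$, such that $|h-f|\le C_{p,r}N^{-r}$ on $[0,1]^p$.
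\end{lemma}

\begin{proof}
For $\nu\in\{0,\dots,N\}^p$ and $x\in[0,1]^p$, the set of $s\in[0,1)$ such that $\lfloor Nx_j+s\rfloor=\nu_j$ for all $j$ is a possibly empty interval of length
\[
\psi_\nu(x)=\sigma\Big(1-\max_j\sigma(Nx_j-\nu_j)-\max_j\sigma(\nu_j-Nx_j)\Big).
\]
These intervals partition $[0,1)$, so $\sum_\nu\psi_\nu=1$. Also $\psi_\nu(x)=0$ unless $\|x-\nu/N\|_\infty<1/N$. Since $\max\{u,v\}=u+\sigma(v-u)$, each $\psi_\nu$ is a network of depth and size at most $C_p$.

Write the Taylor polynomial of $f$ of degree $r-1$ at $\nu/N$ as $T_\nu(x)=B\sum_{|\alpha|<r}\beta_{\nu,\alpha}x^\alpha$, where $B=C_{p,r}$ is large enough that all $|\beta_{\nu,\alpha}|\le1$. By Taylor's theorem, $|f-T_\nu|\le C_{p,r}N^{-r}$ wherever $\psi_\nu\ne0$. Hence $f$ is within $C_{p,r}N^{-r}$ of
\[
\sum_\nu\psi_\nu(x)T_\nu(x)=B\sum_{|\alpha|<r}x^\alpha G_\alpha(x),\qquad G_\alpha:=\sum_\nu\beta_{\nu,\alpha}\psi_\nu .
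\]
Each $G_\alpha$ takes values in $[-1,1]$ and is computed exactly in depth $C_p$ and size $C_pN^p$.

Multiply $G_\alpha$ by the $|\alpha|<r$ factors of $x^\alpha$, one at a time, using $\phi_{2rN,r}$. This network has depth $2r+2$, size $O(r^2N)$ and error at most $N^{-r}/r$. The factors lie in $[0,1]$, so earlier errors are not amplified. By induction the accumulated error is at most $N^{-r}\le1$, and all arguments stay in $[-2,2]$. Now sum over $\alpha$, multiply by $B$ and apply $\sigma$. The last operation does not increase the error, because $f\ge0$.
\end{proof}

The hypothesis space $\calH(L,W,U)$ of \cite{ZWZ} consists of the functions
\begin{equation}\label{eq:structured}
d(x,x')=F_a\Big(1-2\sum_{i=1}^m\phi\big(h_i(x),h_i(x')\big)\Big),\qquad F_a(t)=\frac{\sigma(t+a)-\sigma(t-a)-a}{a},
\end{equation}
with depth at most $L$, at most $W$ nonzero weights and biases, and at most $U$ units. Here $h_1,\dots,h_m$ are networks of ReLU units with a common depth and no bound on the magnitude of their weights. The two-layer network $F_a$ clips $t/a$ to $[-1,1]$. The depth of $d$ is the total depth of $h_1$, $\phi$ and $F_a$. Weights and units are summed over two copies of each $h_i$, $m$ copies of $\phi$ and one of $F_a$, plus an absolute constant.

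The number $a>0$ and the product network $\phi$ are tuning choices, which \cite{ZWZ} makes in the course of the proof. We leave $a$ free and take
\begin{equation}\label{eq:phi}
\phi=\phi_{b,k},\qquad b=\lceil e^{2r/p}\rceil,\quad k=\lceil L/4\rceil .
\end{equation}
This network has error at most $4e^{-Lr/p}$, depth at most $L/2+4$ and size at most $C_{p,r}L$. Other choices are covered by the last remark of this section.

\subsection{Error bounds}

We bound the approximation error, then the estimation error, and then combine the two. The first step follows the margin argument of \cite{ZWZ}.

\begin{theorem}[Approximation error]\label{thm:approx}
Under Assumptions~\ref{as:smooth} and~\ref{as:noise}, there are constants $A=A(p,r,m)$ and $L_0=L_0(p,r)$ with the following property. If $L\ge L_0$ and $W,U\ge Ae^L$, then some $d_0\in\calH(L,W,U)$ satisfies
\[
R(d_0)\le C\big(a+e^{-Lr/p}\big)^{\theta+1}.
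\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:smooth} to each $p_i$ with $N=\lceil e^{L/p}\rceil$, and let $d_0$ be the function \eqref{eq:structured} built from the resulting networks $h_i$. Its depth is at most $D_{p,r}+L/2+6$, which is at most $L$ if $L_0$ is large. For a suitable $A$, it has at most $Ae^L$ weights and units.

The errors of $\phi$ and of the $h_i$ are at most $\epsilon=C_{p,r}e^{-Lr/p}$, and $\epsilon\le1$ if $L_0$ is large. Hence $0\le h_i\le2$ and $|\phi(h_i(x),h_i(x'))-p_i(x)p_i(x')|\le4\epsilon$. The argument of $F_a$ is therefore within $8m\epsilon$ of $g$. It follows that $d_0=d_\rho$ wherever $|g|>t:=a+8m\epsilon$. By \eqref{eq:excess}, $R(d_0)\le2t\Prob\{|g|\le t\}\le2C_\theta t^{\theta+1}$.
\end{proof}

For a class $\F$ of functions, the growth function $\Pi_n(\F)$ is the largest number of distinct restrictions of $\F$ to $n$ points. For $f:\Z^2\to\R$, write $\bE f$ for its mean under $\rho\times\rho$, and $\bE_Sf=\frac1{n(n-1)}\sum_{i\ne j}f(Z_i,Z_j)$. The next lemma is the only place where the randomness of the sample is used.

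\begin{lemma}\label{lem:swap}
Let $\F$ be a countable class of measurable functions $\Z^2\to[-\frac15,\frac15]$ with $\Pi_n(\F)\le\Pi$, and let $\delta\in(0,1)$. With probability at least $1-\delta$,
\[
\bE f\le\bE_Sf+5\,\bE f^2+\frac{6\log(\Pi/\delta)}n\qquad\text{for all }f\in\F .
\]
\end{lemma}

\begin{proof}
For $|u|\le\frac15$ we have $|u-5u^2|\le2|u|$. The bound $e^w\le1+w+w^2$, valid for $w\le1$, then gives $e^{-u}+e^{u-5u^2}\le2$. Put $\Gamma(u,v)=e^{(v-5v^2-u)/2}$. By the AM--GM inequality, $\Gamma(u,v)\le\frac12(e^{-u}+e^{v-5v^2})$, and so
\begin{equation}\label{eq:swap}
\tfrac12\Gamma(u,v)+\tfrac12\Gamma(v,u)\le1\qquad\text{for }|u|,|v|\le\tfrac15 .
\end{equation}

Let $k=\lfloor n/2\rfloor\ge n/3$. Take a uniform random permutation $\pi$ of $\{1,\dots,n\}$, independent of $S$, and set $\xi_i=(Z_{\pi(2i-1)},Z_{\pi(2i)})$ for $i\le k$. Let $\xi_1',\dots,\xi_k'$ be fresh independent draws from $\rho\times\rho$. Unconditionally, the $2k$ variables $\xi_i,\xi_i'$ are i.i.d. Conditionally on $S$, the mean of $f(\xi_i)$ is $\bE_Sf$. Jensen's inequality, applied conditionally on $S$, gives
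\[
\bE\sup_{f\in\F}\exp\Big\{\frac k2\big(\bE f-5\,\bE f^2-\bE_Sf\big)\Big\}\le\bE\sup_{f\in\F}\prod_{i=1}^k\Gamma\big(f(\xi_i),f(\xi_i')\big).
\]
The right side is unchanged if, independently for each $i$, we swap $\xi_i$ and $\xi_i'$ with probability $\frac12$. Fix the $2k$ points, and bound the supremum by the sum over the at most $\Pi$ restrictions of $\F$ to them. By \eqref{eq:swap}, each summand has mean at most $1$ over the swaps. Thus the right side is at most $\Pi$, and Markov's inequality finishes the proof.
\end{proof}

A real-valued hypothesis space usually has an infinite growth function. Thresholding removes this obstacle.

\begin{theorem}[Estimation error]\label{thm:est}
Let Assumption~\ref{as:noise} hold, and let $\calH$ be any set of continuous functions $\X^2\to[-1,1]$. Put $\Pi=\Pi_n(\{\sgn(d-s):d\in\calH,\ s\in\R\})$. Fix $d_0\in\calH$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $d\in\calH$ satisfies
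\begin{equation}\label{eq:oracle}
R(d)\le3R(d_0)+2\big(\E_S(d)-\E_S(d_0)\big)+(4C_\theta+240)\Big(\frac{\log(\Pi/\delta)}n\Big)^{\frac{\theta+1}{\theta+2}} .
\end{equation}
\end{theorem}

\begin{proof}
Choose a countable set $\calH_0\subset\calH$ that is dense in the uniform norm, and let $\calC=\{\sgn(d-s):d\in\calH_0,\ s\in\mathbb Q\}$. For $|d|\le1$ and $J\in\N$,
\[
\frac1{2J}\sum_{j=-J}^{J-1}\sgn\Big(d-\frac jJ\Big)=\frac{\lceil Jd\rceil}J ,
\]
so every $d\in\calH$ is a uniform limit of averages of members of $\calC$. Both sides of \eqref{eq:oracle} are affine and continuous in $d$ on $\{|d|\le1\}$. It therefore suffices to prove \eqref{eq:oracle} simultaneously for all $c\in\calC$ in place of $d$.

Let $t=(\log(\Pi/\delta)/n)^{1/(\theta+2)}$. If $t>1$, then \eqref{eq:oracle} is trivial, because $R$ and $\E_S$ take values in $[0,2]$. Otherwise, put $\lambda=t/20$ and $f_c=\lambda\tau\,(c-d_0)$. Then $|f_c|\le\frac1{10}$, and $\Pi_n(\{f_c:c\in\calC\})\le\Pi$ because $\tau$ and $d_0$ are fixed. Moreover,
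\[
\bE f_c=\lambda\big(R(c)-R(d_0)\big),\qquad\bE_Sf_c=\lambda\big(\E_S(c)-\E_S(d_0)\big).
\]
From $(c-d_0)^2\le2|c-d_\rho|+2|d_0-d_\rho|$ and \eqref{eq:margin} we get
\[
5\,\bE f_c^2\le10\lambda^2\Big(\frac{R(c)+R(d_0)}t+4C_\theta t^\theta\Big)=\lambda\Big(\frac{R(c)+R(d_0)}2+2C_\theta t^{\theta+1}\Big).
\]
Apply Lemma~\ref{lem:swap} and divide by $\lambda$. With probability at least $1-\delta$, all $c\in\calC$ satisfy
\[
R(c)-R(d_0)\le\E_S(c)-\E_S(d_0)+\frac{R(c)+R(d_0)}2+(2C_\theta+120)\,t^{\theta+1},
\]
which rearranges to \eqref{eq:oracle}.
\end{proof}

It remains to bound $\Pi$. We use Warren's theorem \cite{warren} in the form given in \cite[Theorem 8.3]{AB} and \cite[Lemma 1]{BMM}: \emph{if $P_1,\dots,P_M$ are real polynomials of degree at most $D$ in $K\le M$ variables, then the vector $(\sgn P_1(w),\dots,\sgn P_M(w))$ takes at most $2(2eMD/K)^K$ values as $w$ ranges over $\R^K$.} The layer-by-layer count below is that of \cite{BHLM,BMM}, summed over the possible positions of the nonzero weights.

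\begin{lemma}\label{lem:count}
Let $\F$ be the class of networks on $\R^{2p}$ with one linear output unit, depth at most $D$ and size at most $K$. Then $\Pi_n(\{\sgn f:f\in\F\})\le(C_pK^2)^K(4enD)^{KD}$.
\end{lemma}

\begin{proof}
An architecture is specified by listing the layer and type of each unit and the position of each nonzero parameter. The list has at most $K$ entries, with at most $C_pK^2$ possibilities for each. After enlarging $C_p$, there are thus at most $(C_pK^2)^K$ architectures.

Fix one architecture and $n$ inputs, and regard the parameters as a vector $w\in\R^K$. Suppose the signs of all pre-activations in the layers before layer $l$ are prescribed at all $n$ inputs. At each input, every unit in those layers then acts in a prescribed way, as the identity or as zero. On the set of $w$ producing these signs, the at most $nK$ pre-activations of layer $l$ therefore agree with fixed polynomials in $w$ of degree at most $l\le D$. By Warren's theorem with $M=nK$, they have at most $2(2enD)^K\le(4enD)^K$ sign vectors. Multiply these bounds over the layers, and note that the last pre-activation is the output.
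\end{proof}

\begin{theorem}[Excess generalization error]\label{thm:excess}
Let Assumptions~\ref{as:smooth} and~\ref{as:noise} hold. Let $L\in\N$, $a>0$ and $\calH=\calH(L,W,U)$ with $W=U=\lceil Ae^L\rceil$, where $A$ is the constant of Theorem~\ref{thm:approx}. For $\delta\in(0,1/2)$, with probability at least $1-\delta$, every empirical minimizer $\hat d_z\in\calH$ satisfies
\begin{equation}\label{eq:new1}
R(\hat d_z)\le C\bigg\{\Big(\frac{Le^L\log n+\log(1/\delta)}n\Big)^{\frac{\theta+1}{\theta+2}}+\big(a+e^{-Lr/p}\big)^{\theta+1}\bigg\}.
\end{equation}
In particular, for $L=\big\lceil\frac p{p+(\theta+2)r}\log\frac n{\log n}\big\rceil$ and $a\le e^{-Lr/p}$,
\begin{equation}\label{eq:new2}
R(\hat d_z)\le C\big(\log^2n+\log(1/\delta)\big)\,n^{-\frac{(\theta+1)r}{p+(\theta+2)r}} .
\end{equation}
\end{theorem}

\begin{proof}
If $L<L_0$ or $L>n$, then \eqref{eq:new1} follows from $R\le2$ by enlarging $C$. Assume $L_0\le L\le n$. For $d\in\calH$ and $s\in\R$, the function $d-s$ is a network on $\R^{2p}$ of depth at most $L+1$ and size at most $Ce^L$. Indeed, one linear unit forms the argument of $F_a$, and $s$ is absorbed in the output bias. Lemma~\ref{lem:count} gives $\log\Pi\le CLe^L\log n$. Now apply Theorem~\ref{thm:est} with the function $d_0$ of Theorem~\ref{thm:approx}. Since $\E_S(\hat d_z)\le\E_S(d_0)$, we obtain \eqref{eq:new1}.

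For \eqref{eq:new2}, put $\omega=\frac p{p+(\theta+2)r}$ and $M=n/\log n$. Then $M^\omega\le e^L\le eM^\omega$, $L\le C\log n$, and
\[
(1-\omega)\frac{\theta+1}{\theta+2}=\omega\,\frac{(\theta+1)r}p=\gamma<\frac{\theta+1}{\theta+2}<1 .
\]
The right side of \eqref{eq:new1} is therefore at most $C\{LM^{-\gamma}+\log(1/\delta)\,n^{-\gamma}\}$, and $LM^{-\gamma}\le C\log^2(n)\,n^{-\gamma}$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:excess} contains both assertions of \cite[Theorem 4]{ZWZ}. Since $Le^L\log n+\log(1/\delta)\le L^2e^L\log(n)\log(4/\delta)$, bound \eqref{eq:new1} implies \eqref{eq:old1} for every $a\le C(L/e^L)^{r/p}$. This range includes the value used in \cite{ZWZ}. Bound \eqref{eq:new2} implies \eqref{eq:old2}, so the single choice $a=e^{-Lr/p}$ gives both. The absence of a logarithm in Lemma~\ref{lem:smooth} matters here. Substituting the stated $L$ into \eqref{eq:old1} itself leaves a factor $(\log n)^{\gamma+(\theta+1)r/p}$, which grows faster than $\log^4n$ when $(\theta+1)r/p$ is large.
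\end{remark}

\begin{remark}
The proof uses only that $\calH$ contains $d_0$ and consists of $[-1,1]$-valued networks of depth $O(L)$ and size $O(e^L)$. The choice \eqref{eq:phi} serves to make $d_0$ fit within depth $L$ itself. Any product network of depth $O(L)$, size $O(e^L)$ and error $\epsilon$ on $[0,2]^2$ can be used instead, including the one from \cite{yar17} used in \cite{ZWZ}. One enlarges the depth and size budgets by constant factors to make room for it, and \eqref{eq:new1} then holds with $a+\epsilon$ in place of $a$. If the empirical minimum is not attained, \eqref{eq:oracle} covers approximate minimizers at the cost of twice their optimization error.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have derived the excess risk bounds of \cite{ZWZ}, with smaller logarithmic factors, from Warren's theorem and elementary arguments. The main step is to state the oracle inequality in affine form, which reduces it to binary classifiers and a single random swap. This step relies on the loss being affine on the range of the networks. For general Lipschitz losses it does not replace the oracle inequality of \cite{fine}.

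\end{document}
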